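# The Degree of Programs over Monoids: Every Power of the Logarithm Occurs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Programs over a monoid in **DA** ⋆ **G**_p can be learned because they are decision lists of constant-degree polynomials modulo p. We ask how the necessary degree can grow with the program length s over other monoids. We ask the same about threshold degree. There turn out to be infinitely many growth rates: over the monoid of order-preserving partial injections on m points, both degrees are Θ(log^{m−2} s).

We also sort all finite monoids into three regimes, of bounded, polylogarithmic and polynomial degree, and show that unbounded degree is always Ω(log s). The degree modulo p is bounded exactly for the monoids in **DA** ⋆ **G**_p. The threshold degree is bounded exactly for those that lie in **DA** ⋆ **G**_p for every prime p.

## 1 Introduction

Two methods account for much of what can be learned without Membership queries. One writes the target as a decision list whose tests are polynomials modulo a prime, and applies linear algebra [Riv87, HSW90]. The other writes it as the sign of a real polynomial, and applies linear programming [KS04]. Both take time n^{O(d)} on polynomials of degree d.

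Gavaldà and Thérien [GT09] gave the first method an algebraic reading: with constant d, it learns programs over the monoids in **DA** ⋆ **G**_p. They observed that the threshold method overlaps their taxonomy without fitting into it. They also pointed to a poorly understood region just beyond **DA** ⋆ **G**_p. Its monoids have only harmless subgroups, yet placing them in **DA** ⋆ **G** may require complicated groups.

We raise a question that does not seem to have been considered. *For a fixed monoid, at which rates can the degree d grow with the length s of the program?*

Earlier classifications suggest a short list. The deterministic communication complexity of a regular language is constant, logarithmic or linear [TT05]. Its quantum query complexity is constant, about √n, or linear [AGS19]. For our two measures the list is infinite, and it has the following shape.

**Regime 1: Bounded degree.** Modulo p, this regime is precisely **DA** ⋆ **G**_p, so the class in [GT09] cannot be enlarged. For threshold degree it is the intersection of these classes over all primes. Thus the threshold method captures a monoid exactly when the modular method captures it in every characteristic.

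**Regime 2: Polylogarithmic degree.** This regime consists of the other monoids in **DA** ⋆ **G** whose subgroups are p-groups (trivial groups, for threshold degree). Their degree is at least a constant times log s. For every k ≥ 1, one of them has degree Θ(log^k s) in both measures. The examples continue a sequence that begins with the six-element monoid BA₂ discussed in [GT09].

**Regime 3: Polynomial degree.** All remaining monoids have degree s^{Ω(1)}.

Our main tool is a signed combination of words that changes the state of an automaton, although no low-degree polynomial can tell it from a string of identity letters. We show that if pairs of states can be moved invisibly to degree D, in enough ways, then single states can be moved invisibly to degree about D log s. A halving argument gives the matching upper bound.

All results are unconditional. They have two limits. We determine the exact exponent for one family of monoids, not for every monoid in Regime 2. Also, our lower bounds concern degree, so they constrain the two methods above and not every learner.

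## 2 Background

### 2.1 Boolean Functions and Learning

Throughout, K is either 𝔽_p or ℝ. The *list degree* ldeg_K(f) is the least d such that f is computed by a decision list with tests "P(x) ≠ 0", where each P is a polynomial over K of degree at most d. The last test is the constant 1. We write ldeg_p when K = 𝔽_p. In the notation of [GT09], ldeg_p(f) ≤ d means that f ∈ DL ∘ MOD_p^{[p]−{0}} ∘ NC⁰_d.

The *threshold degree* tdeg(f) is the least degree of a real polynomial that is positive where f = 1 and negative where f = 0. Summing the squares of the tests of a list, with suitable signs and rapidly decreasing weights, shows that

tdeg(f) ≤ 2 ldeg_ℝ(f).

Treating monomials as new variables gives the following.

**Fact 1** *Functions with ldeg_p ≤ d are learnable from Equivalence queries in time n^{O(d)} [GT09, Theorem 12]. Functions with tdeg ≤ d are PAC-learnable in time polynomial in n^d and the usual parameters, even with random classification noise [BFKV98].*

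### 2.2 Monoids and Programs

Monoids are finite. A *program* over M is a list of instructions (i, a, b), together with an accepting subset of M. The instruction emits a if x_i = 0 and b otherwise. The program accepts if the product of the emitted elements is in the accepting set. We write ldeg_K(M, s) and tdeg(M, s) for the largest degree of a function computed by a program of length at most s. Implied constants may depend on M and K.

We use Green's relations 𝓡, 𝓛, 𝓙 and their stability: yz 𝓙 y implies yz 𝓡 y, and dually. The idempotent power of y is y^ω. A monoid is *aperiodic* if its subgroups are trivial. **G** is the variety of all groups, **G**_p that of p-groups, and ⋆ is the wreath product.

A monoid is in **DA** iff all its regular elements are idempotent. In such a monoid, hzh = h whenever h is idempotent and z is a product of factors of h [TT02]. The next fact follows from the locality of **DA** [Alm96] and the derived category theorem [Til87].

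**Fact 2** *Let **H** be a variety of groups. Then M ∈ **DA** ⋆ **H** iff there are G ∈ **H** and a submonoid τ of M × G, projecting onto M, whose kernel {y : (y,1) ∈ τ} is in **DA**.*

This condition is unchanged when the multiplication is reversed.

### 2.3 Words and Reversible Automata

We use the elements of M as letters. A *polynomial* on words w ∈ M^n is a polynomial in the indicators x_{t,a} = [w_t = a]. In the word emitted by a program, each x_{t,a} is a literal or a constant, so degree upper bounds pass from words to programs. Conversely, the instructions (x_{t,a}, 1, a) multiply out a word with a program of length |M|n, so lower bounds pass as well.

**Definition 3** *A* reversible automaton *is a finite set V on which M acts on the right by partial injections, with 1 acting as the identity. Its* transport degree *Δ(n) is the least d with the following property. For all states q, q′ and each length at most n, some polynomial of degree at most d equals [qw = q′] on all words w for which qw is defined.*

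The *rank* of a letter is the size of its domain. A run *dies* at the first letter that is undefined on the current state. We write e_q for the basis vector of K^V indexed by q.

## 3 A Hierarchy of Logarithms

Let POI_m be the monoid of order-preserving partial injections of {1, …, m} (see [CR95]). It is aperiodic. POI₂ is BA₂, and POI₃ has twenty elements. The main result of this section is:

**Theorem 4** *For every m ≥ 2 and every prime p, both ldeg_p(POI_m, s) and tdeg(POI_m, s) are Θ(log^{m−2} s).*

### 3.1 Lower Bounds from Phantoms

A *combination* is a formal K-linear combination of words of one length. Polynomials are evaluated on combinations by linearity. A combination has *order at least d* if every polynomial of degree less than d vanishes on it. We write α ≡_d β if α − β has order at least d. Over ℝ, the *norm* ‖α‖ is the sum of the absolute values of the coefficients.

The product of two combinations is their concatenation, extended bilinearly. Orders add under this product, and norms multiply. The symbol **1** denotes a word of identity letters, of whatever length is needed.

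**Definition 5** *A* d-phantom *is a combination T with T ≡_d **1**. It* takes q to q′ *if every word occurring in it does.*

Padding with identity letters preserves phantoms, and so does concatenation. Phantoms are dual polynomials, and the next lemma turns them into lower bounds. Part (2) adapts an argument of Sherstov [She14].

**Lemma 6** *Let T be a d-phantom whose words lie in a set W not containing **1**. Let F be a Boolean function on r-tuples of words that accepts all of W^r.*

1. *Suppose r = d, and F rejects every tuple with one entry **1** and the others in W. Then ldeg_K(F) ≥ d.*
2. *Suppose K = ℝ, r = dt with t ≥ ‖T‖, and F rejects every tuple over W ∪ {**1**} that has an entry **1**. Then tdeg(F) ≥ d.*

**Proof.** (1) Let A = W^d, and let A′ be the set of rejected tuples described in the statement. Let P have degree less than d.

If P vanishes on A, then it vanishes on A′, as we see by replacing the entry **1** by T. Suppose instead that P vanishes on A′. By the same replacement, it vanishes on all tuples over W ∪ {**1**} having at least one entry **1**. The product (b₁ − **1**)⋯(b_d − **1**) has order at least d, so P vanishes on A too.

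In a list of degree less than d, consider the first test that is not identically zero on A ∪ A′. It is nonzero at a point of A and at a point of A′. These points receive the same output, so the list does not compute F.

(2) Separating the positive and negative parts of T gives probability distributions μ⁺, μ⁻ on W with

μ⁺ ≡_d ε**1** + (1−ε)μ⁻, where ε ≥ 1/t.

Taking t-th powers, μ := (μ⁺)^t ≡_d βν₀ + (1−β)ν₁. Here ν₁ is a distribution on W^t, ν₀ is a distribution on tuples with an entry **1**, and β = 1 − (1−ε)^t > 1/2. The combination

Θ = μ^d − (βν₀ + (1−β)ν₁)^d + (1−β)^d (ν₁ − ν₀)^d

has order at least d. On accepted tuples it equals μ^d. On rejected tuples it is nonpositive, because β > 1−β. So a polynomial that sign-represents F is positive on Θ, and must have degree at least d. ∎

Let ∼ be an equivalence relation on states. A *move* is a quadruple (u, u′; v, v′) with u ∼ u′ and v ∼ v′. Its *vector* is (e_v − e_{v′}) − (e_u − e_{u′}). A set of moves *spans* ∼ if the K-span of their vectors contains e_q − e_{q′} whenever q ∼ q′.

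Call a transition q → q′ *j-hidden* if, for every integer L ≥ 2, some L^j-phantom of length 2^{O(L)} takes q to q′. When K = ℝ we also require norm O(1). A move is *j-hidden* if there are such phantoms taking u to v and, at the same time, u′ to v′. Whatever a single letter does is 0-hidden. A composition of boundedly many j-hidden transitions is j-hidden.

**Theorem 7** *Suppose that q → q′ is j-hidden for all states q, q′, and that ∼ is spanned by j-hidden moves. Then q → q′ is (j+1)-hidden whenever q ∼ q′.*

The proof is in Appendix A.

### 3.2 Upper Bounds from Transport

**Theorem 8** *Let V be a reversible automaton over M. Suppose that the subgroups of M are p-groups if K = 𝔽_p, and trivial if K = ℝ. Then Δ(n) = O(log^{|V|−1} n). If moreover every letter other than 1 has rank at most r, where 1 ≤ r < |V|, then Δ(n) = O(log^{r−1} n).*

The proof is in Appendix B. These polynomials are only reliable on runs that survive. A decision list can work around this by looking for the earliest death.

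**Lemma 9** *Let X be a nonempty set of words of length n. Consider the runs from a state q over a fixed interval of positions. There is a polynomial P of degree at most Δ(n) + 1 such that X′ = X ∩ {P ≠ 0} is nonempty and one of the following holds:*

- *all runs on X′ die at the same position, on the same letter; or*
- *all runs on X′ survive and end in the same state.*

**Proof.** If no run on X dies, use the transport polynomial of an end state that occurs. Otherwise let t be the earliest position at which some run dies, say in state q′ on letter a. All runs on X survive the positions before t. Multiply x_{t,a} by the transport polynomial for being in q′ just before t. ∎

We call the passage from X to X′ a *probe*. Suppose that, starting from any nonempty X, at most c probes make the product in M constant. The product of their polynomials is then a valid next test for a decision list on X. Removing the words it decides and repeating, we obtain list degree at most c(Δ(n) + 1).

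### 3.3 The Monoids POI_m

**Proof.** (of Theorem 4) Every letter other than 1 has rank at most m − 1, so Δ(n) = O(log^{m−2} n) by Theorem 8. One probe from each of the m points determines the product. This proves the upper bounds.

For the lower bounds, let POI_m act on k-element sets, with Sa defined when S ⊆ dom a. We show by downward induction on k that all transitions between k-sets are (m−1−k)-hidden. For k = m − 1, single letters suffice.

Let k ≤ m − 2 and put j = m − 2 − k. Suppose S′ arises from a k-set S by replacing an element i with a neighbour i′ = i ± 1 outside S. Since |S ∪ S′| < m, there is a point z outside S ∪ S′. By induction, the transition S ∪ {z} → S′ ∪ {z} is j-hidden.

There is only one order-preserving bijection between these two sets. It sends i to i′ and fixes everything else. So the same phantoms take S to S′ and fix the k-set S″ = (S ∪ {z}) ∖ {i}. Thus the move (S, S″; S′, S″) is j-hidden, and its vector is e_{S′} − e_S.

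Replacements of this kind connect all k-sets. Hence all transitions between k-sets are j-hidden, and these moves span the universal relation. Theorem 7 completes the induction step.

For k = 1 we obtain L^{m−2}-phantoms of length 2^{O(L)} taking point 1 to point 2. Let c be the letter defined only at 2, with value 1. Apply Lemma 6 to the function

F(b₁, …, b_r) = [the product b₁c b₂c ⋯ b_r c fixes point 1].

An entry **1** kills the run, so both parts of the lemma apply. The program has length 2^{O(L)} and degree at least L^{m−2}. Take L = Θ(log s). ∎

In particular, the words over POI_{k+2} whose product fixes point 1 form a star-free language of threshold degree Θ(log^k n). The theorem also separates the computing power of these monoids.

**Corollary 10** *For m ≥ 3, some functions computed by programs of length s over POI_{m+1} require length exp(Ω((log s)^{1+1/(m−2)})) over POI_m.*

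**Proof.** Take a function of list degree Ω(log^{m−1} s). A program of length s′ for it over POI_m must satisfy log^{m−2} s′ = Ω(log^{m−1} s). ∎

## 4 Classifying All Monoids

We now place every monoid in one of the three regimes.

**Theorem 11** *Let M be a monoid and p a prime.*

1. *If M ∈ **DA** ⋆ **G**_p, then ldeg_p(M, s) = O(1).*
2. *If M ∉ **DA** ⋆ **G**_p, but M ∈ **DA** ⋆ **G** and its subgroups are p-groups, then ldeg_p(M, s) is Ω(log s) and (log s)^{O(1)}.*
3. *In all other cases ldeg_p(M, s) = Ω(√s).*

**Theorem 12** *Let M be a monoid.*

1. *If M ∈ **DA** ⋆ **G**_p for every prime p, then tdeg(M, s) = O(1).*
2. *If this fails, but M is aperiodic and in **DA** ⋆ **G**, then tdeg(M, s) is Ω(log s) and (log s)^{O(1)}.*
3. *In all other cases tdeg(M, s) = Ω(s^{1/3}).*

Part (1) of Theorem 11 is from [GT09, Theorem 15]. We prove the rest.

### 4.1 Interpretation in Terms of Automata

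Let R be an 𝓡-class of M. For y, y′ ∈ R, write y ≈ y′ if yz = y′z ∈ R for some z. In that case there is an idempotent e with ye = y′e = y: choose z′ with yzz′ = y, and put e = (zz′)^ω. The *domain* of y ∈ R is {z : yz ∈ R}. Consider the condition

(∗) if y ≈ y′ and ya ∈ R, then y′a ∈ R and ya ≈ y′a.

By definition, ya ≈ y′a implies y ≈ y′. Under (∗) the relation ≈ is transitive: if yz = y′z ∈ R and y′ ≈ y″, then yz ≈ y″z, so y ≈ y″.

Its classes then form a strongly connected reversible automaton Γ_R, in which a run dies when the product leaves R. Reversing the multiplication gives automata for the 𝓛-classes. The next lemma collects structure theory that is essentially known [AE02, Ste01, TT04], in the form we need.

**Lemma 13**

1. *If y ≈ y′ and y 𝓛 y′, then y = y′.*
2. *M ∈ **DA** ⋆ **G** iff (∗) holds in every 𝓡-class.*
3. *Assume (∗). Suppose the letters of each Γ_R extend to permutations of a finite superset of its states, and that these permutations generate a p-group. Then M ∈ **DA** ⋆ **G**_p.*
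4. *If M is aperiodic and y, y′ ∈ R have the same domain, then y ≈ y′.*

**Proof.** (1) Take e as above. Since y′ ∈ My and ye = y, we have y′ = y′e = y.

(2) and (3). Let M ∈ **DA** ⋆ **G**. The kernel in Fact 2 contains all idempotents, so they generate a monoid in **DA**. Let y ≈ y′ and ya ∈ R. Choose idempotents e, f, g with

ye = y′e = y, yf = y′, yg = y, g ∈ aM.

Then h = (gfe)^ω fixes y, and hfgh = h. Hence y′gh = yhfgh = y = ygh, which gives (∗).

Conversely, assume (∗). Extend each letter a to a permutation on every Γ_R, and let g_a be the resulting tuple of permutations. For (3), use the given extensions. Let τ be generated by the pairs (a, g_a). An element y of its kernel fixes every state on which it is defined.

Suppose such a y is regular, and let e 𝓡 y be idempotent. Since ey = y, we get e ≈ y. By (∗), y² 𝓡 y and y² ≈ y. Stability gives y² 𝓛 y, so y² = y by (1). The kernel is therefore in **DA**, and Fact 2 applies.

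(4) Equality of domains is preserved by right multiplication within R. So the elements z such that yz lies in R and has the domain of y form a submonoid N. Choose z₀ in its minimal ideal, and z₁ with yz₀z₁ = y. Then z₁ ∈ N, and h = z₀z₁ lies in the minimal ideal. Aperiodicity gives hNh = {h}. Writing y′ = yz with z ∈ N, we obtain y′h = yhzh = yh = y. ∎

**Lemma 14** *Let M ∈ **DA** ⋆ **G**, and let Δ bound the transport degrees of the automata of its 𝓡-classes and 𝓛-classes. Then ldeg_K(M, s) = O(Δ(s) + 1).*

**Proof.** The *depth* of an element is the length of the longest strict 𝓙-chain above it. Suppose the product over an interval I has depth at most k for every word in X. We show by induction on k that boundedly many probes make this product constant.

We maintain a prefix of I whose product y is constant, starting with the empty prefix. Probe the automaton of the 𝓡-class of y, from the class of y, on the rest of I.

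If the runs die at position t, the product of the part of I before t is strictly 𝓙-above the product of I. By induction we can make it constant. The letter at t is also constant, so we extend the prefix through t and repeat. The 𝓡-class drops each time, so this happens fewer than |M| times.

When the runs survive, the 𝓡-class and the ≈-class of the product are constant. The mirror procedure makes its 𝓛-class constant. By Lemma 13(1), the product itself is then constant. ∎

### 4.2 Potentials

Let ∼ be an equivalence on the states of a reversible automaton. A *potential* for ∼ is a map φ : V → K such that

φ(qa) − φ(q) = φ(q′a) − φ(q′)

whenever q ∼ q′ and both sides are defined. Let ∼₀ be the universal relation. Put q ∼_{i+1} q′ if q ∼_i q′ and every potential for ∼_i agrees on q and q′. By induction, each ∼_i is preserved by the letters wherever they are defined.

Call the automaton *triangular over K* if this chain reaches equality. Over 𝔽_p, the construction is a version of the pro-p closure algorithm of [RZ94, MSW01].

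**Lemma 15**

1. *An automaton that is triangular over K has bounded transport degree over K.*
2. *If it is triangular over 𝔽_p or over ℝ, its letters extend to permutations generating a p-group.*
3. *If it is not triangular over K, some equivalence other than equality is spanned over K by moves of the form (u, u′; ua, u′a). If K = ℝ, the same holds over 𝔽_p for all but finitely many p.*

**Proof.** (1) Suppose the ∼_i-class of the state after each prefix has indicators of bounded degree. The increment of a potential for ∼_i depends only on that class and on the letter. Summing increments expresses the potential as a polynomial of bounded degree. It takes boundedly many values, so interpolation gives the indicators of the ∼_{i+1}-classes.

(2) Let Φ_i be the vector formed by a basis of the potentials for ∼_i. Over ℝ, choose an integer-valued basis, and reduce it modulo a power of p large enough to keep distinct values distinct. The map q ↦ (Φ₀(q), Φ₁(q), …) embeds V in a finite abelian p-group.

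A letter adds to each coordinate Φ_i a function of the earlier coordinates. Extend these functions by zero. The permutations of this triangular form make up an iterated wreath product of abelian p-groups, which is a p-group.

(3) Let ∼ be the limit of the chain. Its potentials are the linear functionals that vanish on the vectors of the moves (u, u′; ua, u′a). They are constant on classes, so by duality these moves span ∼. The vectors are integral. Hence spanning over ℝ implies spanning over ℚ, and so over almost every 𝔽_p. ∎

### 4.3 The Three Regimes

**Lemma 16**

1. *If M has a subgroup of prime order ρ, then tdeg(M, s) = Ω(s), and ldeg_p(M, s) = Ω(s) for p ≠ ρ.*
2. *If M ∉ **DA** ⋆ **G**, then ldeg_p(M, s) = Ω(√s) and tdeg(M, s) = Ω(s^{1/3}).*

**Proof.** (1) A program of length s can test whether the weight |x| of s bits is divisible by ρ. Symmetrization gives the threshold bound [MP69].

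For the list bound it suffices to show the following (compare [Gre00]). If s ≥ ρ(d+1), a nonzero multilinear P of degree at most d cannot vanish on all x with |x| ≡ r mod ρ. The first nonzero test of a list then fires on both an accepted and a rejected input.

Suppose P does vanish there. With ζ a primitive ρ-th root of unity in an extension of 𝔽_p, we have Σ_{j<ρ} ζ^{j(|x|−r)} P(x) = 0 on the whole cube. Fix a monomial of top degree, and disjoint blocks B₁, …, B_{ρ−1} of d + 1 variables outside it. For each i ∈ B_j apply the operator

h ↦ h|_{x_i=1} − ζ^j h|_{x_i=0}.

Each term with j ≥ 1 is annihilated, since every monomial misses a variable of B_j. In the term j = 0, the coefficient of the chosen monomial is multiplied by a nonzero constant. This is a contradiction.

(2) Let y, y′, a violate (∗). Choose g ∈ aM with yg = y, an element f with yf = y′, and an idempotent e with ye = y′e = y. No z satisfies y′gz = yz = y, since that would give y′a ∈ R and y′a ≈ ya.

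For b ∈ {1, e}^d, the word fbg fixes y if b ≠ **1**, and sends y to y′g otherwise. The combination **1** − (1 − e)^d is a d-phantom made of words b ≠ **1**. Lemma 6(1) applies to the function [y · fb₁g ⋯ fb_d g = y], and gives list degree at least d at length O(d²).

For threshold degree we may assume by (1) that M is aperiodic. The violation can then be chosen with y′a ∉ R. Otherwise ≈-related elements would have equal domains, as would their images under a letter, and Lemma 13(4) would give (∗).

With this choice a block b = **1** leaves R for good, so programs of the above form compute an AND of ORs in linear length. The AND of d ORs of 4d² variables each has threshold degree at least d [MP69]. ∎

**Proof.** (of Theorems 11 and 12) Both parts (3) follow from Lemma 16. The upper bounds in parts (2) follow from Theorem 8 and Lemma 14.

Now let M ∈ **DA** ⋆ **G**. Suppose that in some Γ_R an equivalence other than equality is spanned over K by moves (u, u′; ua, u′a). These moves are 0-hidden, and by strong connectivity so are all transitions. By Theorem 7 there are states q ≠ q′ such that q → q′ and q′ → q are 1-hidden.

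Choose a letter c with q′c = q, and consider the function [q · b₁c ⋯ b_r c = q]. It accepts if every b_i takes q to q′. If one such block is replaced by **1**, the run dies or leaves q. By injectivity the later blocks, which fix q, cannot bring it back. Lemma 6(1) gives

ldeg_K(M, s) = Ω(log s). (†)

If M is aperiodic, Lemma 13(4) lets us choose c undefined at q, after exchanging q and q′ if necessary. For K = ℝ, Lemma 6(2) then gives tdeg(M, s) = Ω(log s). The mirror argument applies to the automata of 𝓛-classes.

If M ∉ **DA** ⋆ **G**_p, then by Lemmas 13(3) and 15(2) some Γ_R is triangular neither over 𝔽_p nor over ℝ. Lemma 15(3) and the preceding paragraphs give the lower bounds in both parts (2).

Finally, let M ∈ **DA** ⋆ **G**_p for all p. If one of its automata were not triangular over ℝ, then (†) would hold over 𝔽_p for large p, contradicting Theorem 11(1). So all of them are triangular over ℝ. Lemmas 15(1) and 14 give Theorem 12(1). ∎

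Combining the two theorems with Fact 1, we have:

**Corollary 17** *If M ∈ **DA** ⋆ **G**_p for every p, then programs over M are PAC-learnable in polynomial time with random classification noise. If M ∈ **DA** ⋆ **G** and its subgroups are p-groups for some p, then programs of length s over M are learnable from Equivalence queries in time n^{(log s)^{O(1)}}.*

The second statement makes no assumption about the group that witnesses M ∈ **DA** ⋆ **G**. That group need not even be solvable.

### 4.4 Related Work

Tesson and Thérien [TT04] study these monoids through universality and polynomial program length. Grosshans, McKenzie and Segoufin [GMS22] give a length hierarchy inside **DA**, where our degrees are all bounded. Göller and Manuel [GM26] classify regular languages by circuit complexity. Logarithmic degree arising from repeated halving also appears in the Nullstellensatz bounds of Buss and Pitassi for the induction principle [BP98]. Their argument suggested part of the approach in Appendix B.

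## 5 Conclusions and Future Work

Both learning methods have an exact algebraic boundary at constant degree. Past it, the degree jumps to log s and then passes through every power of log s before becoming polynomial.

Two questions remain. Is the degree of every monoid in Regime 2 of the form Θ(log^k s) for an integer k, and can k be computed from the multiplication table? Can some feature space other than low-degree monomials represent programs over POI₃ as halfspaces in polynomial dimension?

## Appendices

### Appendix A: Proof of Theorem 7

Fix L and put D = L^j. We are given D-phantoms π_{qq′} for all pairs of states, and a D-phantom α for each of the spanning moves. We pad phantoms to a common length ℓ whenever needed. Statements about norms apply only when K = ℝ.

**Claim a.** *Let d ≥ D. From d-phantoms T_{qq′} taking q to q′, for all q ∼ q′, we can build such (d+D)-phantoms of length 5ℓ.*

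**Proof.** Take T_{qq} = **1**. Put E_{qq′} = T_{qq′} − **1**, which has order at least d. Write E^←_{qq′} = E_{qq′}·**1**·**1** and E^→_{qq′} = **1**·**1**·E_{qq′}. For q ∼ q′ ∼ q″, and for each spanning move (u, u′; v, v′), expansion gives

T_{qq′}·**1**·T_{q′q″} − **1**·**1**·T_{qq″} ≡_{d+D} E^←_{qq′} + E^→_{q′q″} − E^→_{qq″}, (A1)

T_{uu′}·α·T_{v′v} − **1**·α·**1** ≡_{d+D} E^←_{uu′} + E^→_{v′v}. (A2)

Call the left-hand sides Λ_i. Each has order at least d. Moreover, all words of Λ_i take one state r_i to one state r′_i: they take q to q″ in (A1), and u to v in (A2).

Regard the E's as formal symbols, with E_{qq} = 0, and work modulo the right-hand sides. Setting q″ = q′ in (A1) identifies E^← with E^→. Then (A1) says that E^→_{qq′} = ψ(q′) − ψ(q) for some map ψ on states. By (A2), the linear extension of ψ kills the vector of every spanning move. Hence every E^→_{qq′} is zero in the quotient.

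It follows that E^→_{qq′} ≡_{d+D} Σ_i λ_i Λ_i, with coefficients depending only on q, q′ and the moves. Define

T′_{qq′} = **1**·**1**·**1**·T_{qq′}·**1** − Σ_i λ_i π_{q r_i}·Λ_i·π_{r′_i q′}.

All its words take q to q′. Since π·Λ_i·π ≡_{d+D} **1**·Λ_i·**1**, we have T′_{qq′} ≡_{d+D} **1**. ∎

Applying Claim a L times, starting from the π's, proves the theorem over 𝔽_p. Over ℝ each step may square the norm, and two more ideas are needed.

**Claim b.** *Suppose we also have d₀-phantoms T⁰_{qq′} for q ∼ q′, with d₀ ≤ d and d + D ≤ 2d₀. Suppose that these, the π's and the α's have norm at most C. Then Claim a can be carried out so that the largest norm grows by a factor depending only on C and the moves.*

**Proof.** Let β stand for **1** or α. In (A1) and (A2), replace each product T·β·T by

T·β·T⁰ + T⁰·β·T − T⁰·β·T⁰,

keeping the subscripts. The words still connect the same states. The difference from T·β·T is (T − T⁰)·β·(T − T⁰), which has order at least 2d₀. So the congruences persist, and every term now has at most one factor T. ∎

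**Claim c.** *Let T⁰ and U be d-phantoms of norm at most C, taking q to q′ and q′ to q respectively. Let T be a 2d-phantom taking q to q′. Then for each k ≥ 1 some 2d-phantom of length (2k+1)ℓ takes q to q′ and has norm at most*

*C + 2d²C²(‖T‖ + C)/k.*

**Proof.** Let Λ = (T − T⁰)·U. Its words fix q, it has order at least d, and Λ ≡_{2d} **1** − T⁰·**1**. If Λ = 0, then T⁰ will do. Otherwise write Λ = c(μ⁺ − μ⁻), where μ⁺ and μ⁻ are probability distributions and c = ‖Λ‖/2. For 0 ≤ θ ≤ 1 put

Φ(θ) = ((1−θ)**1** + θμ⁺)^k − ((1−θ)**1** + θμ⁻)^k.

This has norm at most 2. Expand the first power as (**1** + θ(μ⁻ − **1**) + θΛ/c)^k. Every term that survives in Φ contains a factor Λ, so the coefficient of θ^i has order at least d + i − 1.

Thus, modulo combinations of order 2d, Φ is a polynomial in θ of degree at most d. Its linear coefficient is (1/c) Σ_i Λ^{(i)}, where the superscript places a combination in the i-th of k slots and fills the others with **1**.

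Markov's inequality states that |P′(0)| ≤ 2d² max_{[0,1]} |P| for real polynomials of degree at most d. By duality there are finitely many nodes θ_h ∈ [0,1] and weights c_h, with Σ|c_h| ≤ 2d², such that P′(0) = Σ c_h P(θ_h) for all these polynomials. Therefore

Ψ := (c/k) Σ_h c_h Φ(θ_h) ≡_{2d} (1/k) Σ_i Λ^{(i)} ≡_{2d} **1** − (1/k) Σ_i (T⁰·**1**)^{(i)}.

The words of Ψ fix q. Its order is at least d, and ‖Ψ‖ ≤ 2d²‖Λ‖/k. The required phantom is

(1/k) Σ_i (T⁰·**1**)^{(i)}·**1** + Ψ·T⁰. ∎

To finish, proceed in phases i = 0, …, ⌈log₂ L⌉ − 1, beginning with the π's. Phase i starts from d₀-phantoms of bounded norm, where d₀ = 2^i D. We apply Claim b 2^i times and reach 2d₀-phantoms. This multiplies length and norm by 2^{O(2^i)}.

Claim c, with k = 2^{O(2^i)} L^{O(1)}, then brings the norm back to within 1/L of its bound at the start of the phase. There are at most L phases, so one constant C serves for all of them.

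At the end we have LD-phantoms of norm O(1). The length has been multiplied by 2^{O(L)} L^{O(log L)} = 2^{O(L)}. ∎

### Appendix B: Proof of Theorem 8

For S ⊆ V, define the following sets of words of a given length:

X_S = {w : S ⊆ dom w}, ∂X_S = {w : S ⊊ dom w}.

Define Y_S and ∂Y_S in the same way, with the image of w in place of its domain. The *degree* of a function on a set of words is the least degree of a polynomial that agrees with it there.

Let B = B(n) ≥ 1 be nondecreasing. We say that *level k has cost B* if the following statements and their mirror images hold for all lengths at most n and all S with |S| ≥ k.

- **(T)** On X_S, every function of the restricted map w|_S has degree at most B.
- **(E)** Let g be a polynomial vanishing on ∂X_S. Then some polynomial of degree at most deg g + B equals g on X_S, and vanishes on X_{S′} whenever |S′| ≥ k and S′ ⊄ S.

The mirror images concern the sets Y_S. They are the same statements for the automaton of inverse maps, which satisfies the same hypotheses. So we prove only one version of each.

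The cost of level 1 bounds Δ. We show that the top level has constant cost, and that each step down costs a factor O(log n). The first claim uses the standard polynomial representation of products in p-groups [BST90].

**Claim a.** *Suppose all indicators [Sw₁⋯w_t = R] have degree at most B on X_S. Then (T) holds for S with bound O(B).*

**Proof.** Consider the graph on sets of size |S| with an edge (R, a) from R to Ra whenever R ⊆ dom a. The indicator y_{t,R,a} of using this edge at time t has degree at most B + 1.

In each strongly connected component, fix a set R₀ and letters b_R with R₀b_R = R. The permutations of R₀ induced by letters form a group H. It is a quotient of a submonoid of M, and hence of a subgroup. By hypothesis, the augmentation ideal of K[H] is therefore nilpotent.

Label each edge inside the component by the permutation γ(R, a) = b_R a b_{Ra}^{−1} of R₀. It lies in H: if c takes Ra to R₀, then both b_R ac and b_{Ra}c induce elements of H. The product of the labels met in this component is

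∏_t (1 + Σ_{(R,a)} y_{t,R,a} (γ(R, a) − 1)) ∈ K[H].

By nilpotency its coefficients, which are the indicators of its possible values, have degree O(B).

An edge between components is used at most once, with indicator Σ_t y_{t,R,a}. These edges, the label products and the final set together determine w|_S. There are boundedly many of these data, and each takes boundedly many values. ∎

**Claim b.** *Level |V| has cost O(1). Under the additional rank hypothesis, so does level r.*

**Proof.** For S = V, statement (T) follows from Claim a, and g itself satisfies (E).

Assume the rank hypothesis. If r < |S| < |V|, then X_S = ∂X_S = {**1**} and both statements are trivial. Let |S| = r. On X_S, every letter a ≠ 1 has rank r and takes the current set from dom a to im a. Using basis vectors indexed by r-sets,

e_{Sw₁⋯w_t} = e_S + Σ_{t′≤t} Σ_{a of rank r} x_{t′,a} (e_{im a} − e_{dom a}).

With Claim a, this gives (T).

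For (E), note that g vanishes at **1**. So we can write g = Σ x_{t,a} g_{t,a}, summing over a ≠ 1, with deg g_{t,a} < deg g. Discard the letters of rank less than r. If w_t = a, the displayed identity can be solved for the starting r-set. This yields a polynomial of degree one that tests whether the starting set is S. Multiply each term by its test. ∎

**Claim c.** *Let A′ ⊆ A and C′ ⊆ C be sets of words, and let f have degree at most d on A × C. Then f = Σ a_i(u) b_i(v) with deg a_i + deg b_i ≤ d, and we can arrange the following.*

1. *If f vanishes on A′ × C and on A × C′, then each a_i vanishes on A′ and each b_i on C′.*
2. *If f vanishes on A′ × C′, then for each i, either a_i vanishes on A′ or b_i vanishes on C′.*

**Proof.** Choose a basis of K^A adapted both to the filtration by degree and to the subspace of functions vanishing on A′. Do the same for C. Expand f in the product basis. Only products with degree sum at most d occur. The basis elements that do not vanish on A′ restrict to a basis of K^{A′}, and likewise for C′. Both statements follow. ∎

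**Claim d (gluing).** *Let level k have cost B. Let 𝓔 be a family of pairs (S, S′) of sets of size at least k, closed under enlarging either set. Suppose a function f on the union of the sets Y_S × X_{S′} has degree at most d on each of them. Then f has degree at most d + O(B). The same holds with only one of the two factors.*

**Proof.** List the pairs by nonincreasing |S| + |S′|. Suppose P agrees with f on all pieces before (S, S′). On Y_S × X_{S′}, the difference f − P vanishes on ∂Y_S × X_{S′} and on Y_S × ∂X_{S′}, since these are covered by earlier pieces.

Expand it by Claim c(1), and replace each factor using (E). The result equals f − P on the current piece. It vanishes on every earlier piece (S₁, S₁′), because S₁ ⊄ S or S₁′ ⊄ S′. Add it to P. Each of the boundedly many steps raises the degree bound by at most 2B. The proof for one factor is the same. ∎

From now on assume that level k + 1 has cost B, where k ≥ 1. In the next claim, R and S range over k-sets.

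**Claim e (halving).** *There is G(n) = O(B(n) log n) with the following property. Let g_S and g′_S be polynomials of degree at most d on words of length at most n. Suppose that*

*g_S(w) + g′_{Sw}(w) = 0 whenever S ⊊ dom w.*

*Then a single polynomial of degree at most d + G(n) equals g_S(w) + g′_{Sw}(w) whenever S ⊆ dom w.*

**Proof.** The expression defines a function f(w) on the words of rank at least k. Indeed, S is unique if the rank is k, and the value is zero if the rank is larger. On words of length one every function has degree at most 1. It suffices to prove that

G(n) ≤ G′ + O(B), where G′ = G(⌈n/2⌉).

Write w = uv with halves of length at most ⌈n/2⌉. The domain of f is covered by the sets Y_R × X_R, where R = Su is the set reached at the midpoint.

*Step 1: moving to the midpoint.* By the mirror of (T) and Claim d, some polynomial A_{R,S}(u) of degree O(B) equals [Ru^{−1} = S] on ∂Y_R. For fixed S, apply the induction hypothesis to u, with starting polynomials g_{S₁} = [S₁ = S] and ending polynomials g′_R = −A_{R,S}. This gives a polynomial P_S of degree at most G′ + O(B) with

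[Ru^{−1} = S] = A_{R,S}(u) + P_S(u) on Y_R, for every R.

The point is that P_S does not depend on R. In the same way, [Rv = S] = A′_{R,S}(v) + P′_S(v) on X_R. On Y_R × X_R we have f = Σ_S [Ru^{−1} = S] g_S + Σ_S [Rv = S] g′_S. Substituting,

f = h_R + Q on Y_R × X_R,

where deg h_R ≤ d + O(B), the polynomial Q does not depend on R, and deg Q ≤ d + G′ + O(B). It remains to represent h = f − Q.

*Step 2: both halves have rank above k.* Consider the pairs (Z, Z′) of sets of size greater than k with |Z ∩ Z′| ≥ k. On each piece Y_Z × X_{Z′}, the function h equals some h_R. Claim d gives a polynomial c of degree d + O(B) that agrees with h on all these pieces. In particular, h_R − c vanishes on ∂Y_R × ∂X_R.

*Step 3: the remainder.* By Claim c(2), on Y_R × X_R we have h_R − c = Σ a_i(u) b_i(v), where in each term one factor vanishes on ∂Y_R or ∂X_R respectively.

If that factor is a_i, apply the induction hypothesis with g′_R = a_i and all other polynomials zero. We obtain a polynomial of degree at most deg a_i + G′ that equals a_i on Y_R and vanishes on Y_{R′} for every k-set R′ ≠ R. Substitute it for a_i. If the factor is b_i, proceed symmetrically.

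Only one factor in each term is replaced, so G′ is paid only once. The resulting sum equals h − c on Y_R × X_R and vanishes on Y_{R′} × X_{R′} for R′ ≠ R. Adding these sums over all R to c + Q represents f with degree at most d + G′ + O(B). ∎

**Claim f.** *Level k has cost O(B log n).*

**Proof.** For |S| > k, statement (T) is inherited. Let |S| = k. As in Step 1, Claim e shows that [Sw = R] has degree O(B) + G(n) on X_S. The same holds for each prefix, and Claim a gives (T).

For (E) with |S| = k, apply Claim e with g_S = g and all other polynomials zero. This suffices because every S′ ⊄ S of size at least k contains a k-set other than S.

For (E) with |S| > k, let P₁ be the polynomial provided by level k + 1. It vanishes on ∂X_R for every k-set R ⊄ S. Apply Claim e with g_R = P₁ for these R and all other polynomials zero. The resulting P₂ equals P₁ on X_R when R ⊄ S, and vanishes on X_R when R ⊆ S. In particular it vanishes on X_S. So P₁ − P₂ satisfies (E). ∎

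Starting from Claim b and applying Claim f down to level 1 proves both bounds of Theorem 8. ∎
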